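# A single noisy channel determines copy information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kolchinsky and Corominas-Murtra split mutual information into a copied part and a transformed part, and proved that four axioms determine the split. Two of these axioms invoke the Kullback-Leibler divergence, and one of the two applies separately to every prior and every level of accuracy. Uniqueness also fails for the vector-valued losses that make their measure additive. We prove a uniqueness theorem without these limitations. Suppose that processing independent channels cannot increase their total copy information, that a noiseless bit carries one unit, and that a bit erased half of the time carries half a unit. Then copy information is determined for all non-negative scalar and vector-valued losses on arbitrary alphabets. These axioms involve neither entropy nor continuity. We identify exactly which finite channels can replace the erasure channel, and describe all the measures that remain on finite alphabets when it is omitted. We also obtain the exact cost of converting one copying task into another, and a quantum version of the uniqueness theorem.

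## I. Introduction

Mutual information assigns the same value to a channel that reproduces its input and to one that permutes it. The difference matters whenever the output is used as it arrives, as when a gene is inherited or an alarm call is heard.

Kolchinsky and Corominas-Murtra [1] proposed a measure of the information that is transmitted by copying. Their main theorem shows that it is the only measure satisfying four axioms, and they extend this result to scalar loss functions. The lower bound in their proof comes from the fourth axiom, which equates copy information with a Kullback-Leibler (KL) divergence at some posterior for each prior and each accuracy. To obtain additivity over independent channels they pass to vector-valued losses. There they must discard the fourth axiom, and uniqueness is lost. We know of no later strengthening of their theorem.

Here we replace this continuum of conditions by two numbers, the copy information of one noiseless channel and of one noisy channel. Non-negativity and the KL upper bound become conclusions, and uniqueness extends to vector-valued losses. In exchange, we strengthen the monotonicity axiom of [1] so that it compares collections of channels. Proposition 1 shows that some additional assumption is unavoidable.

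Outside [1], the closest results concern pairs of distributions. Monotone additive divergences were studied by Gour and Tomamichel [2] and classified by Mu, Pomatto, Strack and Tamuz [3]. Matsumoto [4], Wilming, Gallego and Eisert [5], Longo [6] and Gour [7] single out relative entropy with the help of continuity or semicontinuity assumptions. Our objects are instead a prior and a convex set of posteriors. For such objects, Shore and Johnson [8] and Csiszár [9] characterize which posterior to select, whereas we characterize a numerical value.

Several of our tools are borrowed. Bounding an unknown measure by many-copy conversions follows [4], and judging the output by its marginals is closely related to the use of superadditivity in [5]. Sets of states are treated as resources in [10]. Our coding lemma adapts the universal implementations of Faist, Berta and Brandão [11], and the separation step in our classification follows Fritz [12].

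Section II gives the axioms and the uniqueness theorem. Section III describes all uncalibrated measures, Section IV relates them to conversion costs, and Section V treats quantum systems. Proofs appear in the appendices.

## II. Uniqueness of copy information

### A. Preliminaries

Logarithms have base 2. We write $D(r\|q)$ for the KL divergence and $d(a,b)$ for the divergence between $(a,1-a)$ and $(b,1-b)$. Let $d_+(a,b)$ equal $d(a,b)$ if $a>b$, and $0$ otherwise.

Fix a source message $x$, a prior $q$ on the destination alphabet $\mathcal Y$, and a posterior $p$. The axioms of [1] for a measure $F(p,q,x)$ are:

1. $F\ge0$.
2. $F\le D(p\|q)$.
3. If $p(x)\le p'(x)$, then $F(p,q,x)\le F(p',q,x)$.
4. For every $q$ and every $c\in[q(x),1]$, some $p$ with $p(x)=c$ has $F=D(p\|q)$.

Their unique solution is $D^{\rm copy}=d_+(p(x),q(x))$ [1, Theorem 1]. For a general loss, Axioms 3 and 4 are restated in terms of expected loss.

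Axiom 3 makes $F$ depend on $p$ only through the set of posteriors that copy at least as well as $p$. We therefore work with this set directly. A **task** is a pair $A=(q,C)$, where $q$ is a probability measure on a measurable space $\mathcal Y$ and

$$C=\{r\ll q:\ \mathbb E_r\ell_i\le c_i\text{ for all }i\}.$$

Here the $\ell_i:\mathcal Y\to[0,\infty)$ are finitely many measurable losses and the $c_i$ are real numbers. We require that

$$G(A):=\inf_{r\in C}D(r\|q)$$

be finite. For $\ell_i=\ell_i(x,\cdot)$ and $c_i=\mathbb E_p\ell_i$, this is the generalized copy information of [1]. For the loss $1\{y\ne x\}$ it equals $D^{\rm copy}$, and every case in which $D^{\rm copy}$ is finite arises this way.

Three examples will recur.

- The binary task $[a,b]$ has prior $(b,1-b)$ and requires $r(x)\ge a$. Its value is $G=d_+(a,b)$.
- The **noiseless bit** is $N=[1,\frac12]$.
- The **erased bit** $E$ describes a uniform bit that is erased with probability $\frac12$. Its outcomes are *correct*, *erased* and *wrong*, with prior $(\frac14,\frac12,\frac14)$ and posterior $(\frac12,\frac12,0)$. Its two losses are the indicators of *erased* and *wrong*.

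A task is **finite** if $q$ has finite support, which we then take as the alphabet. In that case $G(A)$ is attained at a unique $w\in C$. Let $S$ be the support of $w$. For distributions $r$ on $S$, define the affine function

$$g(r)=\sum_{y\in S}\big(r(y)-w(y)\big)\log\frac{w(y)}{q(y)}.$$

Expanding the logarithms gives

$$D(r\|q)=G(A)+g(r)+D(r\|w).\tag{1}$$

Every $r\in C$ is supported on $S$ and has $g(r)\ge0$ [13]. Indeed, the derivative of $D(\cdot\|q)$ at $w$ in the direction $r-w$ is $g(r)$ if $r$ is supported on $S$, and $-\infty$ otherwise.

We call a finite task **strict** if $g(r)>0$ for some $r\in C$. The task $[a,b]$ is strict exactly when $0<b<a<1$. For $E$ we have $w=(\frac12,\frac12,0)$ and $g(r)=r(\textit{correct})-\frac12$, so $E$ is strict and $G(E)=\frac12$.

### B. Axioms for copy information

Independent channels are combined as in [1, Appendix C], by multiplying priors and concatenating loss vectors. Thus $A\otimes B$ has prior $q_A\times q_B$, and it accepts those $r\ll q_A\times q_B$ whose marginals lie in $C_A$ and $C_B$. We write $A^n$ for the $n$-fold product. The empty product is the one-point task $\mathbf 1$.

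We write $A\to B$ if there is a channel $K$ such that

$$Kq_A=q_B\qquad\text{and}\qquad Kr\in C_B\ \text{ for all }r\in C_A.$$

In words, any device that meets specification $A$, followed by $K$, meets specification $B$. This relation is transitive and is preserved under products.

Let $\mathcal D$ be any family of tasks containing $N$ and a reference task $R$. It may consist only of exact-copy tasks, or it may contain every task. We impose three conditions on a function $F:\mathcal D\to\mathbb R$.

**Axiom I (no free copying).** If $A_1\otimes\dots\otimes A_n\to B_1\otimes\dots\otimes B_m$, with $n,m\ge0$ and all factors in $\mathcal D$, then

$$\sum_jF(B_j)\le\sum_iF(A_i).$$

**Axiom II (unit).** $F(N)=1$.

**Axiom III (calibration).** $F(R)=G(R)$.

For $R=E$, Axiom III reads $F(E)=\frac12$, and no axiom mentions a logarithm.

Axiom I says that $F$, extended to products by summation, is monotone under $\to$. Its special case with $n=m=1$ and $K$ the identity is Axiom 3. It is consistent with the observation in [1] that decryption can increase copy information. Our channel $K$ must succeed for every posterior in $C_A$, so it cannot rely on knowing how a particular posterior scrambles the message.

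Without an additional assumption, neither of our goals can be reached.

**Proposition 1.** *(a) For a fixed prior, Axioms 1–3 do not determine $F$ if Axiom 4 is omitted on a nonempty open interval of accuracies in $(q(x),1)$.*

*(b) For some vector-valued loss, Axioms 1–3 do not determine $F$ even if Axiom 4 is imposed at every expected loss at which it is consistent with them.*

### C. The uniqueness theorem

**Theorem 1.** *Let $R$ be any strict finite task. Then $G$ is the unique function on $\mathcal D$ satisfying Axioms I–III.*

*More precisely, Axioms I and II imply $0\le F\le G$ on $\mathcal D$. For finite $A\in\mathcal D$ they also imply*

$$G(A)-F(A)\le m\,\big[G(R)-F(R)\big],\tag{2}$$

*where $m$ is any integer satisfying condition (6) of Appendix B, which depends only on $A$ and $R$.*

Inequality (2) shows that a small error in the calibration produces a proportionally small error on each finite task.

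The usual route to such a lower bound is to distill noiseless bits from many copies of $A$ [4, 6]. That route is closed here, because our conversions are exact and $F$ may be discontinuous. We instead spread each copy of $A$ thinly over $m$ copies of $R$, and supply the remaining information with noiseless bits. Strictness makes the first-order terms in (1) match, and taking $m$ large controls the second-order terms. Asymptotically, none of the information in $A$ is wasted.

### D. Decomposing mutual information

Consider a discrete source $s$ and a channel $p_{Y|X}$ with finite mutual information and finite expected losses. Let $A_x$ be the task with prior $p_Y$ and posterior $p_{Y|x}$. Theorem 1 forces

$$I^{\rm copy}=\sum_xs(x)\,G(A_x),\qquad I^{\rm trans}=I(X;Y)-I^{\rm copy}\ge0.$$

In the original setting of [1], take $\mathcal D$ to be the exact-copy tasks and $R=[1-\epsilon,\frac12]$ for one $\epsilon\in(0,\frac12)$. Axiom III then says that this one binary symmetric channel transmits only by copying. Given Axioms I and II, that single instance of Axiom 4 yields $F=D^{\rm copy}$ on every alphabet.

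## III. Generalization to uncalibrated measures

A **weighting** $W=(\Omega,\mu,\mathcal V)$ consists of a finite set $\Omega$, a distribution $\mu$ on $\Omega$, and a polytope $\mathcal V$ of distributions on $\Omega$ that contains one with full support. Define

$$G_W(A)=\inf\Big\{\sum_\omega\mu(\omega)D(r_\omega\|q)\ :\ \sum_\omega\nu(\omega)r_\omega\in C\ \text{ for all }\nu\in\mathcal V\Big\}.\tag{3}$$

One may think of a copier that produces the distribution $r_\omega$ in environment $\omega$. Its information cost is averaged under $\mu$, while its accuracy is tested under each $\nu\in\mathcal V$. A single environment gives $G$.

**Theorem 2.** *Let $\mathcal D$ be a family of finite tasks containing $N$. A function $F$ on $\mathcal D$ satisfies Axioms I and II if and only if it lies in the pointwise closure of the functions $G_W$. That is, on each finite subfamily of $\mathcal D$ it can be approximated arbitrarily well by some $G_W$.*

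For example, let $\Omega=\{1,2\}$ and $\mu=(0,1)$, and let $\mathcal V$ be the segment from $(1,0)$ to $(\frac12,\frac12)$. The resulting measure is

$$G_2(A)=\inf\{D(2r-r'\|q):\ r,r'\in C,\ 2r-r'\ge0\}.$$

On binary tasks it doubles the error probability: $G_2([a,b])=d_+(2a-1,b)$. This one measure shows that strictness is the exact condition in Theorem 1.

**Proposition 2.** *The measure $G_2$ equals $G$ on every finite task that is not strict, and is smaller than $G$ on every strict one.*

Thus, when $\mathcal D$ contains a strict task, calibration on a set of finite tasks determines $F$ if and only if one of them is strict.

## IV. Thermodynamic costs of conversion

The number of noiseless bits needed per copy to convert $A$ into $B$ is

$$\Gamma(A,B)=\inf\{k/n:\ A^n\otimes N^k\to B^n,\ n\ge1,\ k\ge0\}.$$

If the priors are equilibrium distributions, our conversions are Gibbs-preserving maps. In that model each noiseless bit represents $k_BT\ln2$ of work [11].

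**Proposition 3.** *For finite tasks $A$ and $B$,*

$$\Gamma(A,B)=\max\Big\{0,\ \sup_W\big[G_W(B)-G_W(A)\big]\Big\}.$$

In particular $\Gamma(\mathbf 1,B)=G(B)$, in agreement with the work bound in [1]. Conversion is generally irreversible. For $A=[\frac34,\frac12]$ we have $G(A)>0$ but $G_2(A)=0$, so $\Gamma(A,N)=1$. These noisy copies cost work to make, yet they save no work in making perfect ones.

## V. Copy information in quantum systems

Since Axioms 2 and 4 name a divergence, their quantum version requires choosing among the quantum extensions of KL. Axioms I–III require no such choice.

A **quantum task** consists of a positive definite density matrix $\sigma$ in finite dimension and a nonempty set of states $C=\{\rho:\operatorname{tr}\rho L_i\le c_i\text{ for all }i\}$, defined by finitely many Hermitian $L_i$. Products are again defined through marginals, and conversions are quantum channels. Finite classical tasks are the diagonal case. Put

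$$G(A)=\min_{\rho\in C}D(\rho\|\sigma),\qquad D(\rho\|\sigma)=\operatorname{tr}\rho(\log\rho-\log\sigma).$$

**Theorem 3.** *Let $\mathcal D$ be a family of quantum tasks containing $N$ and a strict finite classical task $R$. Then $G$ satisfies Axioms I–III. Every solution obeys $F\ge G$, with equality on each task whose set $C$ contains a positive definite state.*

The last condition holds, for instance, when a pure state is to be copied with fidelity at least $a<1$.

## VI. Discussion

Once processing is forbidden to create copy information, two numerical values fix the decomposition of [1]. This includes the additive, vector-valued version, which was previously known only to be the largest of many solutions. Theorem 2 explains what the noisy calibration excludes: a mismatch between the environments in which information is counted and those in which accuracy is judged.

Two questions remain. We have classified the uncalibrated measures only on finite alphabets. We also make no uniqueness claim for quantum tasks in which every acceptable state is singular.

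## Appendix A: $G$ and $G_W$ satisfy Axioms I and II

It suffices to treat $G_W$. Constant families $r_\omega=r\in C$ are feasible in (3), so $0\le G_W\le G$.

*Monotonicity.* If $K$ converts $A$ to $B$ and $(r_\omega)$ is feasible for $A$, then $(Kr_\omega)$ is feasible for $B$. The data processing inequality gives $G_W(B)\le G_W(A)$.

*Additivity.* If $(r_\omega)$ and $(r'_\omega)$ are feasible for $A$ and $B$, then $(r_\omega\times r'_\omega)$ is feasible for $A\otimes B$, because only marginals are constrained. Hence $G_W(A\otimes B)\le G_W(A)+G_W(B)$. Conversely, the marginals of a feasible family for $A\otimes B$ are feasible for $A$ and $B$, and

$$D(r\|q_A\times q_B)\ge D(r_A\|q_A)+D(r_B\|q_B).$$

This gives the reverse inequality. Axiom I follows.

*Unit.* For $N$, a full-support mixture of the $r_\omega$ must equal the point mass $\delta_x$. Hence every $r_\omega=\delta_x$, and $G_W(N)=1$. ∎

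## Appendix B: Proof of Theorem 1

Extend $F$ to products of members of $\mathcal D$ by summation. For such products, Axioms I and II give

$$F(B)-F(A)\le\Gamma(A,B).\tag{4}$$

Composing conversions shows that, for arbitrary tasks,

$$A\to A'\ \text{ and }\ B'\to B\quad\Longrightarrow\quad\Gamma(A,B)\le\Gamma(A',B').\tag{5}$$

We bound $\Gamma$ through four lemmas. The first is the standard way to pay for a map with noiseless bits.

**Lemma B.1.** *Suppose a channel $K_0$ maps $C_A$ into $C_B$, and $K_0q_A\le2^kq_B$ for an integer $k\ge1$. Then $A\otimes N^k\to B$.*

*Proof.* If all $k$ bits are correct, apply $K_0$. Otherwise sample from the probability distribution

$$\frac{q_B-2^{-k}K_0q_A}{1-2^{-k}}.$$

Under the prior, the output has law $q_B$. Under an acceptable posterior, all bits are correct almost surely, so the output law lies in $C_B$. ∎

Let $A$ and $B$ be finite. Write $\Omega_n$ for the set of types (empirical distributions) of strings in $S_A^n$. Let $\mathcal V_n$ be the polytope of distributions $\nu$ on $\Omega_n$ with $\sum_t\nu(t)\,t\in C_A$. A map $T$ from $\Omega_n$ to distributions on $\mathcal Y_B$ is **admissible** if $\sum_t\nu(t)T(t)\in C_B$ for all $\nu\in\mathcal V_n$.

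**Lemma B.2.** *Let $\delta\ge0$. Suppose that for every $n$ there is an admissible $T$ with*

$$D(T(t)\|q_B)\le D(t\|q_A)+\delta\qquad\text{for all }t\in\Omega_n.$$

*Then $\Gamma(A,B)\le\delta$.*

*Proof.* We use two facts from [14, Section 11.1]. There are at most $(n+1)^{|\mathcal Y|}$ types of length $n$. The $q^n$-probability of type $t$ lies between $(n+1)^{-|\mathcal Y|}2^{-nD(t\|q)}$ and $2^{-nD(t\|q)}$.

For a distribution $r$ on $\mathcal Y_B$, we first construct a law $P_r$ on $\mathcal Y_B^n$. Split $[0,n)$ into intervals of lengths $nr(z)$, and draw $U$ uniformly from $[0,1)$. Let $M(z)$ count the points $U,U+1,\dots,U+n-1$ in the interval of $z$. Then

$$\sum_zM(z)=n,\qquad \mathbb EM(z)=nr(z),\qquad |M(z)-nr(z)|\le1.$$

Given $M$, draw a uniform string of type $M/n$. Every marginal of the resulting law $P_r$ is exactly $r$.

The uniform law on a type class is $q_B^n$ conditioned on that class. Also, $D(\cdot\|q_B)$ is uniformly continuous. Hence there are $\eta_n\to0$, independent of $r$, such that

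$$P_r\le(n+1)^{|\mathcal Y_B|}\,2^{n(D(r\|q_B)+\eta_n)}\,q_B^n.$$

Let $K_0$ sample from $P_{T(t)}$ on an input of type $t\in\Omega_n$, and from $q_B^n$ on inputs outside $S_A^n$. Summing over types gives

$$K_0q_A^n\le\Big[1+(n+1)^{|\mathcal Y_A|+|\mathcal Y_B|}\,2^{n(\delta+\eta_n)}\Big]q_B^n\le2^kq_B^n,$$

for an integer $k\ge1$ with $k=n\delta+o(n)$.

Now let the input have any law in $C_{A^n}$. It lies in $S_A^n$ almost surely. Its mean type is the average of its marginals, which belongs to $C_A$. The law $\nu$ of its type is therefore in $\mathcal V_n$. Each output marginal equals $\sum_t\nu(t)T(t)\in C_B$, so $K_0$ maps $C_{A^n}$ into $C_{B^n}$. Apply Lemma B.1 and let $n\to\infty$. ∎

Next let $R$ be strict, with minimizer $w_R$. Choose $v\in C_R$ with $\gamma:=g_R(v)>0$, and set

$$h=\frac{v-w_R}{\gamma},\qquad\beta=\max_{y\in S_R}\frac{|h(y)|}{w_R(y)},\qquad\chi=\sum_{y\in S_R}\frac{h(y)^2}{w_R(y)}.$$

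Note that $G(R)>0$, since $w_R=q_R$ would make $g_R$ vanish. For a finite task $A$, let $L$ be the difference between the largest and smallest values of $\log(w_A/q_A)$ on $S_A$. Choose an integer

$$m\ge\max\Big\{1,\ \frac L\gamma,\ \beta L,\ \frac{\chi L^2}2,\ \frac{G(A)}{G(R)}\Big\}.\tag{6}$$

**Lemma B.3.** *For finite $A$, we have $\Gamma(\mathbf 1,A)\le G(A)$ and $\Gamma(A,R^m)\le mG(R)-G(A)$.*

*Proof.* The first bound is Lemma B.2 with the constant map $T=w_A$.

For $|s|\le1/\beta$, the vector $w_R+sh$ is a distribution on $S_R$, and $g_R(w_R+sh)=s$. Equation (1) and the inequality $\ln u\le u-1$ give

$$D(w_R+sh\|q_R)\le G(R)+s+(\log e)\chi s^2.\tag{7}$$

For a distribution $t$ on $S_A$, put $\tau=g_A(t)$ and $\Delta=\frac12\|t-w_A\|_1$. Then $|\tau|\le L\Delta\le L$. Since $m\ge\beta L$, we may define the product distribution

$$T(t)=\Big(w_R+\frac\tau m\,h\Big)^{\times m}.$$

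This map is admissible. Suppose $\bar t=\sum_t\nu(t)\,t\in C_A$. Because $g_A$ is affine, every marginal of $\sum_t\nu(t)T(t)$ equals $w_R+g_A(\bar t)h/m$. We have $0\le g_A(\bar t)/m\le L/m\le\gamma$, so this marginal lies on the segment from $w_R$ to $v$, and hence in $C_R$.

Using (7), then $m\ge\chi L^2/2$, then Pinsker's inequality, and finally (1), we obtain

$$\begin{aligned}
D(T(t)\|q_R^m)&\le mG(R)+\tau+(\log e)\chi\tau^2/m\\
&\le mG(R)+\tau+2(\log e)\Delta^2\\
&\le mG(R)+\tau+D(t\|w_A)\\
&=D(t\|q_A)+mG(R)-G(A).
\end{aligned}$$

Lemma B.2 applies with $\delta=mG(R)-G(A)\ge0$. ∎

**Lemma B.4.** *For every task $A$ and every $\varepsilon>0$, there are finite tasks $A^+$ and $A^-$ with*

$$A^+\to A\to A^-,\qquad G(A^+)\le G(A)+\varepsilon,\qquad G(A^-)\ge G(A)-\varepsilon.$$

*Proof. Construction of $A^-$.* Round the loss vector down coordinatewise, setting $\pi_j=\min\{j,2^{-j}\lfloor2^j\ell\rfloor\}$. Then $\pi_j\uparrow\ell$. Let $A_j$ be the finite task whose prior $q_j$ is the law of $\pi_j$ under $q$, whose losses are the coordinates, and whose thresholds are $c$. The map $\pi_j$ gives $A\to A_j$.

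Put $C_j=\{r\ll q:\mathbb E_r\pi_j\le c\}$. These convex sets decrease and contain $C$. Let $w_j$ have density $(w_{A_j}/q_j)\circ\pi_j$ with respect to $q$. By data processing, $w_j$ minimizes $D(\cdot\|q)$ on $C_j$, with value $G(A_j)$. Thus $G(A_j)$ increases to a limit $G_\infty\le G(A)$.

We now use the argument of [13]. For $i<j$, the midpoint $u=(w_i+w_j)/2$ lies in $C_i$, so

$$D(w_i\|u)+D(w_j\|u)=G(A_i)+G(A_j)-2D(u\|q)\le G(A_j)-G(A_i).$$

By Pinsker's inequality, $w_j$ converges in total variation to some $w\ll q$. Each $\pi_i$ is bounded, so $w\in C_i$ for all $i$. Monotone convergence then gives $w\in C$. Lower semicontinuity of KL gives $D(w\|q)\le G_\infty$. Hence $D(w\|q)=G_\infty=G(A)$, and we may take $A^-=A_j$ for large $j$.

*Construction of $A^+$.* Let $f=dw/dq$ and $a=\mathbb E_w\ell\le c$. Let $\mathcal S$ be the convex set of distributions whose density with respect to $q$ takes finitely many values and vanishes outside $\{f>0,\ \max_i\ell_i\le j\}$ for some $j$.

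Approximate $f$ from below by simple functions $f_j\uparrow f$ with such supports, and normalize them to obtain $s_j\in\mathcal S$. Then $a_j:=\mathbb E_{s_j}\ell\to a$. Since $|f_j\log f_j|\le1+|f\log f|$, dominated convergence also gives $D(s_j\|q)\to G(A)$.

We claim that $a$ lies in the relative interior of the convex set $V=\{\mathbb E_s\ell:s\in\mathcal S\}$. Otherwise some vector $\theta$ satisfies $\theta\cdot(z-a)\ge0$ for all $z\in V$, with strict inequality for some $z$. Each set

$$\{f>0,\ \max_i\ell_i\le j,\ \theta\cdot(\ell-a)<0\}$$

must then be $q$-null, since conditioning $q$ on it would violate this inequality. So $\theta\cdot(\ell-a)\ge0$ almost everywhere on $\{f>0\}$. Its mean under $w$ is zero, so it vanishes almost everywhere there. This contradicts the strict inequality and proves the claim.

Consequently there are finitely many members of $\mathcal S$ whose mean losses have a convex hull containing a relative neighborhood of $a$. Choose positive $\alpha_j\to0$ with $|a-a_j|/\alpha_j\to0$. For large $j$, some mixture $t_j$ of these members has mean loss $a+\frac{1-\alpha_j}{\alpha_j}(a-a_j)$. Then $s=(1-\alpha_j)s_j+\alpha_jt_j$ has mean loss exactly $a$, so $s\in C\cap\mathcal S$. The divergences $D(t_j\|q)$ are bounded, so convexity gives $D(s\|q)\le G(A)+\varepsilon$ for large $j$.

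Let the alphabet of $A^+$ be the non-null level sets of $ds/dq$. Its prior is induced by $q$, and its only acceptable posterior is the one induced by $s$. Indicator losses specify this singleton. Sampling from $q$ conditioned on a level set gives $A^+\to A$, and $G(A^+)=D(s\|q)$. ∎

*Proof of Theorem 1.* By Appendix A, $G$ satisfies the axioms. Let $F$ satisfy Axioms I and II, and let $A\in\mathcal D$. Since $A\to\mathbf 1$, we have $F(A)\ge0$. By (4), (5) and Lemmas B.3 and B.4,

$$F(A)\le\Gamma(\mathbf 1,A^+)\le G(A)+\varepsilon.$$

With $m$ chosen for $A^-$, the same results give

$$mF(R)-F(A)\le\Gamma(A^-,R^m)\le mG(R)-G(A)+\varepsilon.$$

The first inequality yields $F\le G$. If $F(R)=G(R)$, the terms containing $m$ cancel in the second, which yields $F\ge G$. For finite $A$ we may take $A^-=A$ and $\varepsilon=0$, and obtain (2). ∎

## Appendix C: Proofs of Propositions 1 and 2

*Proof of Proposition 1.* (a) Let $(c_1,c_2)$ be the omitted interval. Set $F=d(c_1,q(x))$ when $c_1<p(x)<c_2$, and $F=D^{\rm copy}$ otherwise. This function differs from $D^{\rm copy}$ and satisfies all the remaining conditions.

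(b) Take two bits with a uniform prior, with the two error indicators as losses. At expected loss $(e_1,e_2)$ we have $G=\sum_id_+(1-e_i,\frac12)$. Axioms 2 and 3 force $F\le G$, by comparison with the minimizing posterior.

Every posterior with expected loss $(e_1,e_2)$ has divergence at least $\sum_id(1-e_i,\frac12)$, with equality for the product posterior. So Axiom 4 is consistent with Axioms 1–3 exactly when $e_1,e_2\le\frac12$. The function that equals $G$ on this square and $0$ elsewhere satisfies Axioms 1–3 and all these instances of Axiom 4. So does $G$, and the two differ at $(0,1)$. ∎

*Proof of Proposition 2.* Suppose $A$ is not strict. For $r,r'\in C$, the vector $2r-r'$ is supported on $S$. When it is a distribution, $g(2r-r')=2g(r)-g(r')=0$. Equation (1) gives $G_2(A)\ge G(A)$, and Appendix A gives the reverse inequality.

For a strict task $R$, take $r=w_R$ and $r'=w_R+sh$ with $0<s\le\min\{\gamma,1/\beta\}$. Then $2r-r'=w_R-sh$, and (7) gives

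$$G_2(R)\le G(R)-s+(\log e)\chi s^2.$$

This is less than $G(R)$ for small $s$. ∎

## Appendix D: Proofs of Proposition 3 and Theorem 2

We use the following form of the minimax theorem [15]. If $\Phi(u,v)$ is continuous, convex in $u$ on a compact convex set, and concave in $v$ on a convex set, then $\min_u\sup_v\Phi=\sup_v\min_u\Phi$.

*Proof of Proposition 3.* Denote the right-hand side by $\delta$. Applying (4) to each $G_W$ gives $\Gamma(A,B)\ge\delta$.

For the converse, fix $n$. The law of the type of $n$ independent samples from $w_A$ lies in $\mathcal V_n$ and has full support on $\Omega_n$. Thus $W_\mu=(\Omega_n,\mu,\mathcal V_n)$ is a weighting for every $\mu$.

The admissible maps $T$ form a nonempty compact convex set, and they are exactly the feasible families for $G_{W_\mu}(B)$. The family $r_t=t$ is feasible for $G_{W_\mu}(A)$. Therefore

$$\begin{aligned}
\min_T\max_t\big[D(T(t)\|q_B)-D(t\|q_A)\big]
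&=\max_\mu\min_T\sum_t\mu(t)\big[D(T(t)\|q_B)-D(t\|q_A)\big]\\
&\le\sup_\mu\big[G_{W_\mu}(B)-G_{W_\mu}(A)\big]\le\delta.
\end{aligned}$$

Lemma B.2 gives $\Gamma(A,B)\le\delta$. ∎

*Proof of Theorem 2.* Each instance of the axioms is a closed condition on finitely many values. Hence every function in the pointwise closure satisfies them, by Appendix A.

For the converse, note first that the functions $G_W$ form a convex set. Given $W$, $W'$ and $\theta\in[0,1]$, take the disjoint union of their environment sets, with distribution $\theta\mu+(1-\theta)\mu'$ and polytope $\operatorname{conv}(\mathcal V\cup\mathcal V')$. Since $C$ is convex, the constraints in (3) separate. The resulting measure is $\theta G_W+(1-\theta)G_{W'}$.

Suppose $F$ satisfies Axioms I and II but cannot be approximated on $A_1,\dots,A_l$. The vectors $(G_W(A_i))_i$ form a bounded convex set, so strict separation gives a vector $z$ with

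$$\sum_iz_iF(A_i)>\zeta:=\sup_W\sum_iz_iG_W(A_i).$$

By boundedness we may perturb $z$ to be rational, and then rescale it to be integral. Put

$$B=\bigotimes_{z_i>0}A_i^{z_i},\qquad A=\bigotimes_{z_i<0}A_i^{-z_i},$$

and choose an integer $k\ge\max\{0,-\zeta\}$. By (4) and Proposition 3,

$$F(B)+k-F(A)\le\Gamma(A,B\otimes N^k)=\zeta+k.$$

This contradicts the choice of $z$. ∎

## Appendix E: Proof of Theorem 3

Quantum relative entropy obeys data processing, is additive on products, and is superadditive for product reference states [5, 16]. The argument of Appendix A therefore shows that $G$ satisfies the axioms. Classical conversions remain available as measure-and-prepare channels, and (4) and (5) still hold. Fix a solution $F$, a task $A\in\mathcal D$ in dimension $d$, and $\varepsilon>0$.

*Lower bound.* For a vector $\lambda\ge0$, let $w_\lambda=2^{\log\sigma-\sum_i\lambda_iL_i}/Z_\lambda$, where $Z_\lambda$ normalizes the trace. Then

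$$D(\rho\|\sigma)+\sum_i\lambda_i\operatorname{tr}\rho L_i=D(\rho\|w_\lambda)-\log Z_\lambda.$$

The minimax theorem gives $G(A)=\sup_{\lambda\ge0}[-\lambda\cdot c-\log Z_\lambda]$. A nearly optimal $\lambda$ yields a positive definite $w=w_\lambda$ with

$$\operatorname{tr}\rho(\log w-\log\sigma)\ge G(A)-\varepsilon\qquad\text{for all }\rho\in C.$$

As in [17], let $\mathcal P$ be the pinching onto the eigenspaces of $\sigma^{\otimes n}$. There are at most $(n+1)^d$ of them, so the pinching inequality [18] gives $\mathcal P(w^{\otimes n})\ge(n+1)^{-d}w^{\otimes n}$. The logarithm is operator monotone. Hence every $\rho$ acceptable for $A^n$ satisfies

$$\operatorname{tr}\rho\big(\log\mathcal P(w^{\otimes n})-\log\sigma^{\otimes n}\big)\ge\kappa:=n\big(G(A)-\varepsilon\big)-d\log(n+1).$$

Measure in a common eigenbasis of $\sigma^{\otimes n}$ and $\mathcal P(w^{\otimes n})$, and call their eigenvalue distributions $q$ and $u$. This converts $A^n$ to the finite classical task

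$$A'=\big(q,\ \{r:\mathbb E_r\log(u/q)\ge\kappa\}\big).$$

Since $D(r\|q)=D(r\|u)+\mathbb E_r\log(u/q)$, we have $G(A')\ge\kappa$. For suitable $m$, Lemma B.3 gives

$$mF(R)-nF(A)\le\Gamma(A',R^m)\le mG(R)-\kappa.$$

Axiom III now yields $F(A)\ge\kappa/n$. Let $n\to\infty$ and then $\varepsilon\to0$.

*Upper bound.* Suppose $C$ contains a positive definite state. Mixing it with the minimizer gives a positive definite $w\in C$ with $D(w\|\sigma)\le G(A)+\varepsilon$. The quantum asymptotic equipartition property, in the form stated in [6, Lemma 3.2], provides states $\rho_n$ with

$$\|\rho_n-w^{\otimes n}\|_1\to0,\qquad\rho_n\le2^{nD(w\|\sigma)+o(n)}\sigma^{\otimes n}.$$

The average $\bar w_n$ of the one-site marginals of $\rho_n$ tends to $w$. Put $j=\lceil\varepsilon n\rceil$. For large $n$, the matrix $w'_n=w+\frac nj(w-\bar w_n)$ is a state.

Randomly permute the sites of $\rho_n\otimes(w'_n)^{\otimes j}$. Every marginal of the resulting state is exactly $w$. Since $w'_n\le\|\sigma^{-1}\|\,\sigma$, this state is at most $2^k\sigma^{\otimes(n+j)}$ for a positive integer

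$$k\le n\big(G(A)+\varepsilon\big)+j\log\|\sigma^{-1}\|+o(n).$$

The construction of Lemma B.1 gives $N^k\to A^{n+j}$, so $F(A)\le k/n$. Letting $n\to\infty$ and then $\varepsilon\to0$ gives $F(A)\le G(A)$. ∎
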